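# An Exact Constraint of Quadratic Size for Learning $k$-Edge-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse graphs learned from data often serve as communication networks, where links can fail. Connectedness can be enforced during learning by one linear matrix inequality (LMI) in the edge weights, but the resulting graph may fall apart when a single link is lost. In this article we show that, for every $k$, the $k$-edge-connectivity of a graph with $N$ nodes is equivalent to one strict LMI without auxiliary variables. Its size is $kN(N-1)/2$ for even $k$ and at most $kN(N-1)$ for odd $k$. The order $N^2$ is optimal for every fixed $k\ge2$. When parallel links are allowed and $k$ is even, the size is exactly optimal. For node failures, in contrast, every exact LMI has size exponential in $k$. We apply the constraint to consensus with failing links and to graph learning.

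## I. Introduction

Distributed estimation and graph signal processing both rely on a graph, which often has to be learned. Sparsity penalties keep the number of links low but can disconnect the graph. Sundin, Venkitaraman, Jansson and Chatterjee [1] prevent this with a convex constraint. Their main result is that a graph with non-negative weights and weighted Laplacian $\mathbf L$ is connected if and only if
$$\mathbf L+\tfrac1N\mathbf 1\mathbf 1^\top\succ\mathbf 0. \tag{1}$$
Every spanning tree satisfies (1), so the constraint gives no protection against failures.

Recent learning methods promote robustness through the Fiedler value and related spectral quantities [2], [3]. A large Fiedler value implies high connectivity [4], but the converse fails, as long cycles show. Network design uses cut constraints with a separation oracle [5], or auxiliary flow variables [6]. Edge-connectivity has also been described through alternating matrix spaces [7], as a minimum over decompositions. The only earlier exact condition of the form (1) that we know of imposes (1) once for every set of $k-1$ failed links. For fixed $k$ its size is of order $N^{2k-1}$. Here we obtain an exact condition of size $O(kN^2)$.

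### A. Preliminaries and notations

Let $\mathcal E_0$ be a finite set of candidate links on $N\ge2$ nodes, with weights $\mathbf A=(A_e)\ge\mathbf 0$. The graph of $\mathbf A$ consists of all nodes and the links with $A_e>0$. In the *simple setting* of [1], there is one candidate for each pair of nodes and $\mathbf A$ is the adjacency matrix. We also allow parallel candidates.

A graph is *$k$-edge-connected* if it stays connected whenever at most $k-1$ edges are removed. A graph with more than $k$ nodes is *$k$-node-connected* if the same holds for nodes.

For $e=\{i,j\}$ we set $\mathbf b_e=\boldsymbol\delta_i-\boldsymbol\delta_j$, where $\boldsymbol\delta_i$ is the $i$'th unit vector and the sign is arbitrary. Then $\mathbf L(\mathbf A)=\sum_eA_e\mathbf b_e\mathbf b_e^\top$. We write $\mathcal D=\{\mathbf x\in\mathbb R^N:\mathbf 1^\top\mathbf x=0\}$. The Fiedler value $\varphi(\mathbf A)$ is the smallest eigenvalue of $\mathbf L(\mathbf A)$ on $\mathcal D$, and it is positive exactly when the graph is connected. Setting the weights of a link set $\mathcal F$ to zero gives $\mathbf A^{\mathcal F}$.

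### B. Problem statement

We seek a small symmetric matrix $\mathbf L_k(\mathbf A)$, linear in $\mathbf A$, that is positive definite exactly when the graph is $k$-edge-connected. Our contributions are the following.

1. We construct such a matrix for every $k$, of size at most $kN(N-1)$. Its smallest eigenvalue bounds the Fiedler value after any $k-1$ failures. The case $k=1$ recovers the result of [1].
2. We prove lower bounds that hold for all exact LMIs. They show that the quadratic size is necessary, and that node-connectivity has no such description of size polynomial in $k$ and $N$.

## II. Preserving the edge-connectivity of graphs

A first attempt is to place a vector $\mathbf x_i\in\mathbb R^k$ at each node, give each edge a generic label $\mathbf v_e\in\mathbb R^k$, and use the form $\sum_eA_e(\mathbf v_e^\top(\mathbf x_i-\mathbf x_j))^2$. By the work of Tay and Whiteley [8], [9], this form detects $k$ edge-disjoint spanning trees. That is too strong a requirement: for $k=2$ it rejects every cycle with at least three nodes. We therefore replace graph signals by symmetric matrices. Lifting to symmetric tensors is a known way to detect rank-one solutions [10], [11]. The new point is that for edge-connectivity the quadratic lift is already exact.

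Let $d=1$ if $k$ is even or $k=1$, let $d=2$ otherwise, and put $K=dk$. Consider the tuples $Y=(\mathbf Y_1,\dots,\mathbf Y_K)$ of symmetric $N\times N$ matrices with $\mathbf Y_l\mathbf 1=\mathbf 0$, normed by $\|Y\|^2=\sum_l\|\mathbf Y_l\|_F^2$. They form a space of dimension
$$D=KN(N-1)/2 .$$
For $\mathbf v\in\mathbb R^K$, write $Y[\mathbf v]=\sum_lv_l\mathbf Y_l$. Give each candidate link $d$ fixed labels $\mathbf v_{e,1},\dots,\mathbf v_{e,d}\in\mathbb R^K$. We define $\mathbf L_k(\mathbf A)$ as the $D\times D$ matrix, in an orthonormal basis, of the quadratic form
$$Q_{\mathbf A}(Y)=\sum_{e\in\mathcal E_0}A_e\sum_{r=1}^d\big\|Y[\mathbf v_{e,r}]\,\mathbf b_e\big\|^2. \tag{2}$$
This matrix is linear in $\mathbf A$ and positive semidefinite for $\mathbf A\ge\mathbf 0$.

To study its null space we use two classical facts about multigraphs. Loops are allowed and have $\mathbf b_e=\mathbf 0$. To *pinch* $s$ distinct edges means to subdivide each of them and identify the $s$ new nodes.

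**Lemma 1 (Even edge-connectivity).** Let $s\ge1$.

(i) A multigraph is $2s$-edge-connected if and only if it can be built from a single node by repeatedly adding an edge or pinching $s$ edges.

(ii) After any $s$ edges are deleted from a $2s$-edge-connected multigraph, it still has $s$ edge-disjoint spanning trees.

Part (i) is due to Lovász [12], see also [13]. Part (ii) appears in [14]. It follows from the theorem of Tutte and Nash-Williams [15], [16], by which $s$ such trees exist if every partition of the nodes into $p\ge2$ parts is crossed by at least $s(p-1)$ edges. Before the deletion, at least $sp$ edges cross.

We identify $Y$ with the symmetric bilinear map $\mathcal D\times\mathcal D\to\mathbb R^K$ given by $Y(\mathbf x,\mathbf x')=(\mathbf x^\top\mathbf Y_l\mathbf x')_{l=1}^K$. Every symmetric bilinear map arises from exactly one tuple. For a multigraph with one label $\mathbf v_e$ per edge, we call $Y$ a *flex* if
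$$\mathbf v_e^\top Y(\mathbf b_e,\mathbf x)=0\quad\text{for all edges }e\text{ and all }\mathbf x\in\mathcal D. \tag{3}$$
Since $Y[\mathbf v_e]\mathbf b_e\in\mathcal D$, this is equivalent to $Y[\mathbf v_e]\mathbf b_e=\mathbf 0$ for all edges.

A labelling is *good* if its only flex is zero. The coefficients of the linear system (3) are linear in the labels. Thus, if one labelling is good, some minor of order $D$ is a nonzero polynomial in the labels, and almost every labelling is good.

**Lemma 2 (Good labellings).** Every $2s$-edge-connected multigraph has a good labelling in $\mathbb R^{2s}$.

*Proof.* We use induction along the construction in Lemma 1(i). For a single node, $\mathcal D=\{\mathbf 0\}$. Adding an edge only adds equations. So let $G'$ be $2s$-edge-connected with a good labelling, and let $G$ arise from $G'$ by pinching $e_j=\{p_j,q_j\}$, $j=1,\dots,s$, into a new node $z$.

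Let $\mathcal D$ be the zero-sum space of $G$. We regard the zero-sum space $\mathcal D'$ of $G'$ as the subspace of vectors that vanish at $z$. Let $\mathbf u_1,\dots,\mathbf u_{2s}$ be the standard basis of $\mathbb R^{2s}$. We call the edges of $G'$ other than $e_1,\dots,e_s$ *ordinary*.

*Labels on $G'$.* Give $e_j$ the label $\mathbf u_j$. We claim that the ordinary edges can be labelled so that both of the following hold.

(a) The labelling of $G'$ is good.

(b) If a linear map $y:\mathcal D'\to\operatorname{span}\{\mathbf u_{s+1},\dots,\mathbf u_{2s}\}$ satisfies $\mathbf v_e^\top y(\mathbf b_e)=0$ for every ordinary edge $e$, then $y=0$.

Almost every labelling of $G'$ is good, so some good labelling has linearly independent labels on $e_1,\dots,e_s$. An invertible matrix $\mathbf T$ maps these labels to $\mathbf u_1,\dots,\mathbf u_s$. Applying $\mathbf T$ to all labels preserves goodness, because $Y$ is a flex for the new labels exactly when $\mathbf T^\top Y$ is a flex for the old ones. Hence (a) can be satisfied.

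By Lemma 1(ii), the ordinary edges contain edge-disjoint spanning trees $T_1,\dots,T_s$ of $G'$. As in [9], give all edges of $T_j$ the same label, here $\mathbf u_{s+j}$. The vectors $\mathbf b_e$, $e\in T_j$, span $\mathcal D'$, so the equations in (b) force $\mathbf u_{s+j}^\top y=0$ for every $j$. Hence (b) can be satisfied.

Each of (a) and (b) says that a matrix depending polynomially on the ordinary labels has full column rank. Each therefore holds for almost every choice, and we fix a choice that satisfies both.

*Labels on $G$.* Keep the ordinary labels. Give the new edge $\{z,p_j\}$ the label $\mathbf u_j$ and the new edge $\{z,q_j\}$ the label $\mathbf u_j+\tau\mathbf u_{s+j}$. Put $\boldsymbol\alpha_j=\boldsymbol\delta_z-\boldsymbol\delta_{p_j}$ and $\boldsymbol\beta_j=\boldsymbol\delta_z-\boldsymbol\delta_{q_j}$.

Assume that for every $\tau>0$ there is a flex $Y_\tau$ of norm one. The two new edges with index $j$ give
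$$\mathbf u_j^\top Y_\tau(\boldsymbol\alpha_j,\boldsymbol\beta_j)=0,\qquad(\mathbf u_j+\tau\mathbf u_{s+j})^\top Y_\tau(\boldsymbol\beta_j,\boldsymbol\alpha_j)=0 .$$
As $Y_\tau$ is symmetric, we can subtract and divide by $\tau$ to get $\mathbf u_{s+j}^\top Y_\tau(\boldsymbol\alpha_j,\boldsymbol\beta_j)=0$.

By compactness, $Y_\tau$ converges along some sequence $\tau\to0$ to a map $Y$ of norm one. This limit satisfies (3) on the ordinary edges. For $j=1,\dots,s$ it also satisfies
$$\mathbf u_j^\top Y(\boldsymbol\alpha_j,\mathbf x)=\mathbf u_j^\top Y(\boldsymbol\beta_j,\mathbf x)=0\quad\text{for all }\mathbf x\in\mathcal D, \tag{4}$$
$$\mathbf u_{s+j}^\top Y(\boldsymbol\alpha_j,\boldsymbol\beta_j)=0. \tag{5}$$
We show in three steps that $Y=0$. Note that $\mathcal D=\mathcal D'\oplus\operatorname{span}\{\boldsymbol\alpha_1\}$, and that every $\boldsymbol\alpha_j$ and $\boldsymbol\beta_j$ differs from $\boldsymbol\alpha_1$ by an element of $\mathcal D'$.

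First, $\mathbf b_{e_j}=\pm(\boldsymbol\alpha_j-\boldsymbol\beta_j)$. By (4), the restriction of $Y$ to $\mathcal D'\times\mathcal D'$ is therefore a flex of $G'$. It vanishes by (a).

Second, let $y(\mathbf x)=Y(\boldsymbol\alpha_1,\mathbf x)$ for $\mathbf x\in\mathcal D'$. The first step gives $y(\mathbf x)=Y(\boldsymbol\alpha_j,\mathbf x)$ for every $j$. So by (4), $y$ takes values in $\operatorname{span}\{\mathbf u_{s+1},\dots,\mathbf u_{2s}\}$. For an ordinary edge, $\mathbf v_e^\top y(\mathbf b_e)=\mathbf v_e^\top Y(\mathbf b_e,\boldsymbol\alpha_1)=0$. Hence $y=0$ by (b), and $Y$ vanishes on $\mathcal D\times\mathcal D'$.

Third, let $\mathbf c=Y(\boldsymbol\alpha_1,\boldsymbol\alpha_1)$. The second step gives $\mathbf c=Y(\boldsymbol\alpha_j,\boldsymbol\beta_j)$ for every $j$. The first $s$ coordinates of $\mathbf c$ vanish by (4) and the last $s$ by (5).

Thus $Y=0$, which contradicts $\|Y\|=1$. The labelling of $G$ is therefore good for some $\tau>0$. ∎

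We can now prove the main result. Let $\rho=\max_e\sum_r\|\mathbf v_{e,r}\|^2$.

**Proposition 1 (Edge-connectivity constraint).** Let $k\ge1$. For almost every choice of the labels, the following holds simultaneously for all $\mathbf A\ge\mathbf 0$:
$$\text{the graph of }\mathbf A\text{ is }k\text{-edge-connected}\iff\mathbf L_k(\mathbf A)\succ\mathbf 0. \tag{6}$$
Moreover, for every choice of the labels and every $\mathbf A\ge\mathbf 0$,
$$\lambda_{\min}(\mathbf L_k(\mathbf A))\le\rho\min_{|\mathcal F|\le k-1}\varphi(\mathbf A^{\mathcal F}). \tag{7}$$

*Proof.* Let $|\mathcal F|\le k-1$. The links in $\mathcal F$ carry at most $d(k-1)<K$ labels, so some unit vector $\mathbf w\in\mathbb R^K$ is orthogonal to all of them. For a unit vector $\mathbf x\in\mathcal D$, set $\mathbf Y_l=w_l\mathbf x\mathbf x^\top$. Then $\|Y\|=1$ and
$$Q_{\mathbf A}(Y)=\sum_{e\notin\mathcal F}A_e(\mathbf b_e^\top\mathbf x)^2\sum_r(\mathbf w^\top\mathbf v_{e,r})^2\le\rho\,\mathbf x^\top\mathbf L(\mathbf A^{\mathcal F})\mathbf x .$$
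Minimizing over $\mathbf x$ and $\mathcal F$ proves (7). In particular, $\mathbf L_k(\mathbf A)\succ\mathbf 0$ implies $k$-edge-connectivity.

Next, fix a $k$-edge-connected graph with edge set $\mathcal E\subseteq\mathcal E_0$. Replace each edge by $d$ parallel copies, one for each of its labels. For all weights with support $\mathcal E$, we have $Q_{\mathbf A}(Y)=0$ exactly when $Y$ is a flex of this multigraph.

If $k\ge2$, the multigraph is $K$-edge-connected and $K$ is even, so almost every labelling is good by Lemma 2. If $k=1$, every labelling by nonzero numbers is good, because the vectors $\mathbf b_e$, $e\in\mathcal E$, span $\mathcal D$. There are finitely many sets $\mathcal E$, so almost every labelling is good for all of them at once. ∎

The labels are chosen once, before any data are seen. Independent Gaussian entries work with probability one. Integers with polynomially many bits also suffice. Each set $\mathcal E$ requires one nonzero polynomial of degree at most $D$ not to vanish. So for independent uniform entries in $\{1,\dots,B\}$, the Schwartz–Zippel bound [17] shows that (6) fails with probability at most $2^{|\mathcal E_0|}D/B$. By (7), even unlucky labels never accept a graph that is not $k$-edge-connected.

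From now on we take labels that satisfy (6), scaled by a common factor so that $\rho=1$. The convex constraint
$$\mathbf L_k(\mathbf A)\succeq\epsilon\mathbf I_D,\qquad\epsilon>0, \tag{8}$$
then keeps the Fiedler value at least $\epsilon$ after any $k-1$ link failures. Every $\mathbf A\ge\mathbf 0$ with a $k$-edge-connected graph satisfies (8) for small enough $\epsilon$.

For $k=1$ and unit labels, (2) equals $\operatorname{tr}(\mathbf Y_1\mathbf L\mathbf Y_1)$, whose minimum over $\|Y\|=1$ is $\varphi(\mathbf A)$. In this case (6) is equivalent to the characterization (1).

## III. The size of exact constraints

The size grows from $N$ in (1) to order $N^2$ as soon as $k\ge2$. We now show that this cannot be avoided.

Let $\mathbf M(\mathbf A)=\mathbf M_0+\sum_eA_e\mathbf M_e$ with real symmetric coefficients. We say that $\mathbf M$ *represents* a graph property if, for all $\mathbf A\ge\mathbf 0$, we have $\mathbf M(\mathbf A)\succ\mathbf 0$ exactly when the graph of $\mathbf A$ has the property. Systems of several LMIs are included, as block diagonal matrices. For $H\subseteq\mathcal E_0$, let $\mathcal N(H)$ be the null space of $\mathbf M_0+\sum_{e\in H}\mathbf M_e$, and let $\nu(H)$ be its dimension.

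**Lemma 3 (Independent null spaces).** Let $\mathbf M$ represent a property that $\mathcal E_0$ has. Then $\nu(H)\ge1$ whenever $H$ lacks the property. If $H\cup E_1\cup\dots\cup E_n$ has the property, then
$$\nu(H)\ge\sum_{i=1}^n\nu(H_i),\qquad H_i=H\cup\bigcup_{j\ne i}E_j .$$

*Proof.* The matrix $\mathbf M(\mathbf A)$ is positive definite when all weights are positive. By continuity it is positive semidefinite for all $\mathbf A\ge\mathbf 0$, which gives the first claim. Taking $\mathbf A=\mathbf 0$, or letting one weight tend to infinity, shows that $\mathbf M_0$ and all $\mathbf M_e$ are positive semidefinite. Hence
$$\mathcal N(H)=\operatorname{null}(\mathbf M_0)\cap\bigcap_{e\in H}\operatorname{null}(\mathbf M_e),$$
and in particular $\mathcal N(H_i)\subseteq\mathcal N(H)$.

Suppose that $\sum_i\mathbf x_i=\mathbf 0$ with $\mathbf x_i\in\mathcal N(H_i)$. For $e\in E_i$, the matrix $\mathbf M_e$ annihilates every $\mathbf x_j$ with $j\ne i$, and therefore also $\mathbf x_i$. So $\mathbf x_i\in\mathcal N(H_i\cup E_i)=\{\mathbf 0\}$. The sum of the spaces $\mathcal N(H_i)$ is thus direct. ∎

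**Proposition 2 (Size needed for link failures).** Let $k\ge2$ and let $\mathbf M$ represent $k$-edge-connectivity.

(i) If $N\ge3$ and each pair of nodes has at least $k$ parallel candidates, then $\mathbf M$ has size at least $\lfloor k/2\rfloor N(N-1)$.

(ii) In the simple setting, if $n=\lfloor N/(k+1)\rfloor\ge3$, then $\mathbf M$ has size at least $\lfloor k/2\rfloor n(n-1)$.

*Proof.* Partition the nodes into $n$ blocks. In (i), take $n=N$ single nodes. In (ii), take blocks with at least $k+1$ nodes. Let $H$ consist of all links inside blocks, so that every cut that splits a block contains at least $k$ edges of $H$.

Arrange the blocks in a ring. Let $E_i$ consist of $\lceil k/2\rceil$ links between blocks $i$ and $i+1$, with indices modulo $n$. A cut that splits no block contains at least two of the sets $E_i$. So $H\cup E_1\cup\dots\cup E_n$ is $k$-edge-connected, and Lemma 3 gives $\nu(H)\ge\sum_i\nu(H_i)$.

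In $H_i$ the blocks form a path. Add $\lfloor k/2\rfloor$ new links between each of its $n-1$ consecutive pairs of blocks. The result is $k$-edge-connected, while omitting any one new link leaves a cut with $k-1$ edges. Applying Lemma 3 to $H_i$, with the new links as singleton sets, gives $\nu(H_i)\ge(n-1)\lfloor k/2\rfloor$. The size of $\mathbf M$ is at least $\nu(H)$, and the claim follows. ∎

In the simple setting, the smallest possible size is therefore $\Theta(N^2)$ for every fixed $k\ge2$. In setting (i), it is exactly $kN(N-1)/2$ for every even $k$. For odd $k\ge3$ in that setting, Proposition 1 is within a factor $2k/(k-1)\le3$ of the optimum.

Node failures behave differently.

**Proposition 3 (Size needed for node failures).** In the simple setting with $N\ge2k$, every $\mathbf M$ that represents $k$-node-connectivity has size at least $2^{k-1}$.

*Proof.* Split the nodes into two cliques, one containing $p_0,\dots,p_{k-1}$ and the other containing $q_0,\dots,q_{k-1}$. Add the links $\{p_j,q_j\}$ for $1\le j\le k-1$. A graph has *level $i$* if it arises from this one by adding, for each $j=1,\dots,i$, exactly one of $\{p_0,q_j\}$ and $\{p_j,q_0\}$. We show by downward induction that every graph of level $i$ has $\nu\ge2^{k-1-i}$.

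At level $k-1$, delete for each $j$ the node $q_j$ if $\{p_0,q_j\}$ was added, and the node $p_j$ otherwise. These $k-1$ deletions separate $p_0$ from $q_0$, so $\nu\ge1$.

At level $i<k-1$, adding both links with index $i+1$ creates $k$ node-disjoint links between the cliques. The resulting graph is $k$-node-connected. By Lemma 3, $\nu$ is at least the sum of its values at two graphs of level $i+1$. This completes the induction, and level $0$ gives the claim. ∎

## IV. Applications

### A. The consensus problem

In distributed consensus, the nodes iterate $\mathbf x(t+1)=\mathbf A\mathbf x(t)$, where the matrix $\mathbf A\ge\mathbf 0$ is symmetric and $\mathbf A\mathbf 1=\mathbf 1$. The diagonal of $\mathbf A$ does not enter $\mathbf L$ or $\mathbf L_k$, and $\mathbf A=\mathbf I_N-\mathbf L(\mathbf A)$. Suppose that a set $\mathcal F_t$ of links fails at time $t$, and that each node moves the weights of its failed links to its own value. The update matrix is then $\mathbf W_t=\mathbf I_N-\mathbf L(\mathbf A^{\mathcal F_t})$.

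**Proposition 4 (Consensus with failing links).** Assume (8), and let $\gamma=\max\{1-\epsilon,-\lambda_{\min}(\mathbf A)\}$. Let $\bar x$ be the mean of the entries of $\mathbf x(0)$. For every sequence of failures with $|\mathcal F_t|\le k-1$,
$$\|\mathbf x(t)-\bar x\mathbf 1\|\le\gamma^t\,\|\mathbf x(0)-\bar x\mathbf 1\| .$$

*Proof.* The symmetric matrix $\mathbf W_t$ fixes $\mathbf 1$ and preserves $\mathcal D$. Removing links decreases the Laplacian, so $\mathbf W_t\succeq\mathbf A$. By (7), the eigenvalues of $\mathbf W_t$ on $\mathcal D$ are at most $1-\epsilon$. Its norm on $\mathcal D$ is thus at most $\gamma$. ∎

For $0<\epsilon<1$, the two LMIs (8) and $\mathbf A\succeq-(1-\epsilon)\mathbf I_N$ therefore guarantee the rate $1-\epsilon$, even if an adversary picks new failures in every iteration.

### B. Signal processing on graphs

Given $M$ graph signals as the rows of $\mathbf X\in\mathbb R^{M\times N}$, the smoothness-based learning problem of [1] extends to the semidefinite program
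$$\begin{aligned}\min_{\mathbf A}\quad&\tfrac1M\operatorname{tr}\big(\mathbf X\mathbf L(\mathbf A)\mathbf X^\top\big)\\ \text{subject to}\quad&\mathbf L_k(\mathbf A)\succeq\epsilon\mathbf I_D,\quad\mathbf A=\mathbf A^\top\ge\mathbf 0,\quad\mathbf A\mathbf 1=\mathbf 1,\quad A_{ii}=0 .\end{aligned}$$
Every feasible graph is $k$-edge-connected. For $k\le N-1$ and small $\epsilon$, the complete graph with uniform weights is feasible.

Sparsity can also be imposed directly. Suppose that links are selected in arbitrary, possibly overlapping groups with positive costs, and that all groups together form a $k$-edge-connected graph. For a family $S$ of groups, let $f(S)$ be the rank of $\mathbf L_k$ with unit weights on their union. The greedy algorithm repeatedly adds the group with the largest increase of $f$ per unit cost, until $f=D$.

**Proposition 5 (Greedy selection of links).** In the simple setting, the greedy algorithm returns a $k$-edge-connected graph whose cost is at most $1+3\ln N$ times the minimum, for every $k$.

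*Proof.* The range of a sum of positive semidefinite matrices is the sum of their ranges. So $f$ is integer valued, nondecreasing and submodular, with $f(\emptyset)=0$. For such functions, Wolsey [18] proved that the greedy algorithm reaches the maximum value $D$ at a cost within a factor $1+\ln D$ of the minimum. By Proposition 1, $f(S)=D$ is equivalent to $k$-edge-connectivity. Finally, $k\le N-1$ gives $D\le N^3$. ∎

For $k=1$, a logarithmic guarantee is known from the minimum label spanning tree problem [19]. Proposition 5 shows that the guarantee need not grow with $k$.

## V. Conclusion

We showed that $k$-edge-connectivity, like connectedness, is equivalent to positive definiteness of one matrix that is linear in the edge weights. The matrix has size $O(kN^2)$, and the quadratic dependence on $N$ is necessary. For node-connectivity the size must be exponential in $k$.

The exact optimal size remains open for odd $k\ge3$, as does its dependence on $k$ in the simple setting. We also proved no converse to the quantitative bound (7), so the feasible values of $\epsilon$ in (8) may be small. Finding well-conditioned labels is the next step towards numerical use.
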